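# Differentially Private Hierarchical Clustering with Error Exponentially Small in Edge Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\epsilon$-edge differential privacy, hierarchical clustering with Dasgupta's cost requires additive error $\Omega(n^2/\epsilon)$ in the worst case, and no known general guarantee falls below this level. We determine how the error depends on the connectivity of the input. Let $\sigma_e$ be the strength of edge $e$, a standard measure of connectivity, and let $\Phi_\epsilon(G)=n\sum_e w_e\exp(-\epsilon\sigma_e)$. For every $c<1/4$, we give an exponential-time $\epsilon$-DP algorithm with approximation ratio $O(\log n)$ and additive error $O(\Phi_{c\epsilon}(G))$ on every graph. We show that cost $\Omega(\Phi_\epsilon)$ is unavoidable for every profile of strengths. We also give a polynomial-time $(\epsilon,\delta)$-DP algorithm with ratio $O(\sqrt{\log n})$ and additive error $\tilde O(nk/\epsilon)$, where $k$ is the number of well-connected pieces of the graph. As consequences, we locate the thresholds for purely multiplicative approximation: edge connectivity $\Theta(\log n/\epsilon)$ and, for unweighted graphs and constant $\epsilon$, minimum degree $\tilde\Theta(n^{1/3})$.

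## 1 Introduction

A hierarchical clustering arranges items in a tree so that similar items meet far from the root. Dasgupta (2016) made this an optimization problem on a weighted similarity graph. When the similarities are sensitive, the tree should be differentially private (DP) with respect to the edges.

Imola et al. (2023) began the study of this problem and proved that additive error $\Omega(n^2/\epsilon)$ is necessary. Up to logarithmic factors they matched the bound in exponential time, and Eliáš et al. (2026) recently did so in polynomial time. This leaves sparse graphs largely unexplained. For a bounded-degree graph and constant $\epsilon$, an arbitrary tree already costs $O(n^2/\epsilon)$.

Imola et al. obtained a multiplicative guarantee for a dense hierarchical stochastic block model, and asked whether the lower bound can be overcome in less structured models. We answer this question with a bound that holds for every graph. The relevant quantity is
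$$\Phi_\epsilon(G)=n\sum_{e\in E}w_e\exp(-\epsilon\sigma_e),$$
where the *strength* $\sigma_e$ is the largest number of spanning trees that can be fractionally packed in an induced subgraph containing $e$. Up to constant factors in $\epsilon$ and in $\Phi$, one may replace $\sigma_e$ by the minimum cut between the endpoints of $e$.

We always have $\Phi_\epsilon(G)\le n^2/\epsilon$, and the worst case comes from edges of strength about $1/\epsilon$. The contribution of stronger edges decays exponentially.

**Main contributions.** First, in Section 4 we show that for every profile of strengths, every $\epsilon$-DP algorithm pays $\Omega(\Phi_\epsilon)$ on a graph with that profile whose optimum is nearly as small as possible.

Second, our main result (Section 5.1) is an $\epsilon$-DP algorithm with expected cost
$$O(\log n)\cdot\mathrm{OPT}+O(\Phi_{c\epsilon}(G)),\qquad\text{for any fixed } c<1/4 .$$
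The additive term is therefore optimal up to a factor of about four in $\epsilon$. When connectivity is comparable to the maximum degree, the algorithm competes even with algorithms that know the graph up to isomorphism. For example, on a square grid with weights $\lambda\ge1/\epsilon$, the best private cost is $\tilde\Theta(\mathrm{OPT})+\Theta(\lambda n^2)\exp(-\Theta(\epsilon\lambda))$. The algorithm takes exponential time. It works even at connectivities where private synthetic graphs provably have cut error proportional to the total weight.

Third, in Section 5.2 we give a polynomial-time algorithm with ratio $O(\sqrt{\log n})$ and additive error $\tilde O(n(k-1)/\epsilon)$, where $k$ counts the components formed by edges of strength at least $\mathrm{polylog}/\epsilon$. The previous best bound corresponds to $k=n$.

Finally, in Section 6 we derive nearly tight bounds for well-connected graphs, block models without separation assumptions, and graphs of given minimum degree, such as nearest-neighbor graphs.

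## 2 Related Work

**Private hierarchical clustering.** Deng et al. (2025) study the weaker privacy model in which the edge set is public. They obtain a multiplicative guarantee when all weights are at least one. Imola, Pagh and Retschmeier (2026) extend the quadratic lower bound to approximate DP and to expander topologies with worst-case weights.

**Graph algorithms under DP.** The general polynomial-time algorithms for our problem release a synthetic graph that approximates all cuts (Eliáš et al., 2020, 2026). With constant relative error, the optimal additive cut error is $\Theta(n\log n/\epsilon)$ (Liu and Meng, 2026). Connectivity has been used to aid privacy by Gupta et al. (2010) and Blocki et al. (2012), who raise it artificially.

**Stochastic block models.** Private algorithms are known for community detection (Chen et al., 2023) and for well-clustered graphs (He et al., 2024). The $1+o(1)$ approximation of Imola et al. (2023) has a better ratio than ours. It requires separated blocks of size at least $n^{3/4}$ and edge probabilities at least $\log n/\sqrt n$.

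**Techniques we build on.** Strength is classical (Cunningham, 1985), and the ratios $w_e/\sigma_e$ are the ideal loads of Thorup (2007). Our main algorithm is a form of exponential mechanism (McSherry and Talwar, 2007). It uses a multilevel, size-constrained version of the coupling of Edwards and Sokal (1988) between the Potts and random-cluster models. Decomposing the cost by scale follows Charikar and Chatziafratis (2017). Our efficient algorithm uses Gaussian samples from a log-determinant regularized SDP (Eliáš et al., 2020) and the noise-shifting argument for private cuts (Dalirrooyfard et al., 2023; Chandra et al., 2024). The new ingredient there is noise shaped by unreleased spanning forests of the input.

## 3 Preliminaries

### 3.1 Hierarchical Clustering

The input $G=(V,E,w)$ has $n\ge2$ vertices and nonnegative weights on unordered pairs, with support $E$. For a binary tree $T$ with leaves $V$, let $|T[uv]|$ be the number of leaves below the lowest common ancestor of $u$ and $v$. Dasgupta's cost and its optimum are
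$$\omega_G(T)=\sum_{e\in E}w_e|T[e]|,\qquad \omega_G^*=\min_T\omega_G(T)\ge2w(E).$$
Sorting a set $Z\subseteq V\setminus\{u\}$ by $|T[uv]|$ shows that
$$\frac1{|Z|}\sum_{v\in Z}|T[uv]|\ge\frac{|Z|+1}2.\tag{1}$$
We write $a_+=\max\{a,0\}$.

### 3.2 Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $\exp(\epsilon)$ times the probability the other gives it, plus $\delta$.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(G)$ and $\mathcal A(G')$ are $(\epsilon,\delta)$-close whenever $\|w-w'\|_1\le1$. It is $\epsilon$-DP if $\delta=0$.

Only $V$ is public. For $\epsilon\le1$, an $\epsilon$-DP algorithm and any function $f\ge0$, group privacy gives
$$\mathbb E f(\mathcal A(G))\ge\exp(-1-\epsilon\|w-w'\|_1)\,\mathbb E f(\mathcal A(G')).\tag{2}$$

### 3.3 Edge Strength

For a partition $P$ of a vertex set, let $w(P)$ be the weight joining different parts.

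**Definition 2.** A set $S$ is *$\tau$-strong* if $w(P)\ge\tau(|P|-1)$ for every partition $P$ of $S$. The *strength* $\sigma_e$ is the largest $\tau$ for which a $\tau$-strong set contains both endpoints of $e$. For $\tau>0$, let $E_\tau=\{e\in E:\sigma_e\ge\tau\}$. The connected components of $(V,E_\tau)$ are the *$\tau$-components*, and $k_\tau$ is their number.

A graph with minimum cut $\lambda$ is $\lambda/2$-strong. Let $z_e=w_e/\sigma_e$, and let $\lambda_e$ be the minimum weight of a cut separating the endpoints of $e$. Appendix A proves the following.

**Lemma 1.**

(a) There is a random forest $F\subseteq E$ with $\Pr[e\in F]=z_e$ such that, for every $\tau$, the sets $F\cap E_\tau$ and $E_\tau$ have the same components.

(b) The $\tau$-components are the maximal $\tau$-strong sets. Any $m$ of them are joined by weight at most $\tau(m-1)$.

(c) If $w\le w'$, then $\sigma_e\le\sigma'_e$ for $e\in E$, and $\sum_{e\in E}w_e(1-\sigma_e/\sigma_e')\le\|w'-w\|_1$.

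(d) $n\sum_ew_e\exp(-\epsilon\lambda_e)\le\Phi_\epsilon(G)\le2n\sum_ew_e\exp(-\epsilon\lambda_e/4)$.

The *profile* $s_1,\dots,s_{n-1}$ of $G$ lists the strengths of the edges of $F$, padded with zeros. Exactly $n-k_\tau$ entries are at least $\tau$, so the profile does not depend on $F$. By (a),
$$w(E)=\sum_is_i,\qquad\Phi_\epsilon(G)=n\sum_is_i\exp(-\epsilon s_i).\tag{3}$$
Each term of the last sum is at most $1/(2\epsilon)$.

## 4 Lower Bounds

Throughout this section, $\epsilon\le1$.

**Theorem 1.** For every graph $G$ and every $\epsilon$-DP algorithm $\mathcal A$, there is a graph $G'$ with the same profile as $G$ such that
$$\omega^*_{G'}=O(w(E)\log n)\qquad\text{and}\qquad\mathbb E\,\omega_{G'}(\mathcal A(G'))\ge\Phi_\epsilon(G)/44 .$$

Thus an algorithm with ratio $\alpha$ has additive error at least $\Phi_\epsilon(G)/44-O(\alpha w(E)\log n)$ on that profile. The next bound applies to $G$ itself.

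**Theorem 2.** Let $G$ have maximum weighted degree $\Delta$. Every $\epsilon$-DP algorithm has expected cost at least $\frac16 n\,w(E)\exp(-4\epsilon\Delta)$ on a uniformly random relabeling of $G$.

Both theorems hold for $(\epsilon,\delta)$-DP after subtracting $n\,w(E)\delta/\epsilon$, since (2) then loses at most $n\delta/\epsilon$ when $f\le n$.

Our last lower bound explains why we do not release a synthetic graph.

**Theorem 3.** Fix $\alpha\ge1$, let $n$ be large, and let $\epsilon\lambda\le\frac13\ln n$. Suppose that an $\epsilon$-DP algorithm, given any Hamiltonian path with all weights $\lambda$, outputs with probability at least $1/2$ a graph in which every cut of true value $y$ has value in $[y/\alpha-B,\ \alpha y+B]$. Then $B>\lambda n/(16\alpha)$.

### 4.1 Proof of Theorem 1

Let $m=\lceil(n-1)/4\rceil$. Order the profile so that $s_1,\dots,s_m$ have the largest values of $s\exp(-\epsilon s)$. Form a path on $n-m$ vertices whose weights are the other entries. Choose distinct path vertices $v_1,\dots,v_m$ uniformly at random, and attach a leaf $u_i$ to $v_i$ with weight $s_i$. In a forest, strengths equal weights, so this graph $G'$ has the required profile.

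List the path in order, with each $u_i$ directly after $v_i$. Every edge joins positions at distance at most two. Randomly shifted dyadic intervals of length $2^j$ separate its endpoints with probability at most $2^{1-j}$. In the tree of these intervals, $\mathbb E|T[e]|=O(\log n)$, which bounds $\omega^*_{G'}$.

Now condition on all $v_j$ with $j\neq i$. This determines the graph without the edge $u_iv_i$, while $v_i$ remains uniform on $n-2m+1\ge n/2$ vertices. By (1) and (2),
$$\mathbb E\,|\mathcal A(G')[u_iv_i]|\ge\exp(-1-\epsilon s_i)\,n/4.$$
Multiply by $s_i$ and sum over $i\le m$. These indices carry at least a quarter of the sum in (3), so the expected cost is at least $\Phi_\epsilon(G)/44$. Some outcome $G'$ attains this bound. ∎

### 4.2 Proof of Theorem 2

Relabeling the input at random and undoing the relabeling on the output preserves privacy. We may therefore assume that $\mathcal A$ commutes with relabelings.

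Fix an edge $uv$ and a vertex $y\ne u$. Exchanging $v$ and $y$ moves $w$ by at most $4\Delta$ in $\ell_1$. By (2),
$$\mathbb E|\mathcal A(G)[uv]|\ge\exp(-1-4\epsilon\Delta)\,\mathbb E|\mathcal A(G)[uy]|.$$
Average over $y$ using (1), and take the weighted sum over edges. ∎

### 4.3 Proof of Theorem 3

We use a packing argument. Suppose $B\le\lambda n/(16\alpha)$, and let two paths be approximated by the same output. Then a cut of value $y$ in the first has value at most $\alpha^2y+2\alpha B$ in the second.

Split the first path into consecutive blocks of $b=\lceil4\alpha^2\rceil$ vertices, the last possibly shorter, and put each block on a random side of a cut. Taking expectations, at most $\alpha^2n/b+4\alpha B/\lambda\le n/2$ edges of the second path join different blocks. One output therefore approximates the paths of at most $n2^nn^{n/2}b^n=n^{n/2+o(n)}$ vertex orderings.

By (2), the output on the empty graph approximates each path with probability at least $\frac12\exp(-1-\epsilon\lambda n)$. The expected number of orderings it approximates is then at least $n^{2n/3-o(n)}$, a contradiction. ∎

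## 5 Algorithms for Private Hierarchical Clustering

Both algorithms in this section are private on all inputs. Connectivity affects only their utility.

### 5.1 Random-Cluster Mechanism

Each vertex receives a random address, and each edge makes a random demand that its endpoints share some number of leading symbols. We condition on two events: all demands are met, and the demands do not tie too many vertices together. Only the addresses are released.

The demands are calibrated by strength. Since $z$ is an average of spanning forests, a penalty proportional to $z_e$ at each level outweighs the entropy gained by separating vertices. An edge has privacy budget $\epsilon w_e$, so it can pay this penalty for $\Theta(\epsilon\sigma_e)$ levels. Each level shrinks clusters by a constant factor, which produces the exponential decay.

Fix an integer $r\ge2$, and set
$$q=2r,\qquad K=1+\ln(4q^2),\qquad L=\lceil\log_rn\rceil,\qquad t_e=\min\Big\{\frac{\epsilon\sigma_e}{2K},\,L\Big\}.$$

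> **Algorithm 1: DPRandomCluster**
>
> **Input:** graph $G$, privacy parameter $\epsilon$. **Output:** tree $T$.
>
> 1. Draw independent uniform addresses $x_v\in\mathbb Z_q^{L+1}$. Let $\ell(uv)$ be the length of the longest common prefix of $x_u$ and $x_v$.
> 2. For $e\in E$, draw independent demands $h_e\in\{0,\dots,L\}$ with
> $$\Pr[h_e\le m]=\exp\!\big(-\tfrac{\epsilon w_e}{2}(1-m/t_e)_+\big).$$
> The components of $(V,\{e:h_e\ge j\})$ are the *level-$j$ clusters*.
> 3. Condition $(x,h)$ on the following event, called *acceptance*:
>    - (i) $h_e\le\ell(e)$ for all $e\in E$;
>    - (ii) for $1\le j\le L$, every level-$j$ cluster is a singleton or has at most $nr^{-j}$ vertices.
> 4. Return the prefix tree of the addresses, refined to a binary tree by a fixed rule.

Acceptance has positive probability because $h=0$ is always accepted. The conditional law can be sampled by enumeration.

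**Theorem 4 (Privacy).** Algorithm 1 is $\epsilon$-DP.

*Proof.* Let $f_w(x)$ be the probability of acceptance given $x$. The law of the accepted addresses is proportional to $f_w$.

Suppose first that $w\le w'$. Then $1\ge t_e/t'_e\ge\sigma_e/\sigma'_e$ for $e\in E$. For every $m$,
$$0\le w'_e(1-m/t'_e)_+-w_e(1-m/t_e)_+\le\gamma_e:=(w'_e-w_e)+w_e(1-\sigma_e/\sigma'_e),$$
where terms multiplied by a zero weight are zero. By Lemma 1(c), $\sum_e\gamma_e\le2\|w'-w\|_1$.

Lowering a demand preserves acceptance. So once $x$ and all other demands are fixed, acceptance is either impossible or has the form $h_e\le m$. Changing the law of one demand at a time gives
$$\exp(-\epsilon\|w'-w\|_1)\,f_w(x)\le f_{w'}(x)\le f_w(x).$$
The normalizing constants satisfy the same inequalities. Hence the two laws differ pointwise by a factor of at most $\exp(\epsilon\|w'-w\|_1)$. For general $w$ and $w'$, pass through their coordinatewise minimum. ∎

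**Theorem 5 (Utility).** For every $0<c<1/4$ there is an $r$ such that, for every graph $G$ and every $\epsilon>0$, Algorithm 1 satisfies
$$\mathbb E\,\omega_G(T)\le O\big(\min\{\log n,\ 1+\epsilon\max_e\sigma_e\}\big)\,\omega_G^*+O(\Phi_{c\epsilon}(G)).$$
The hidden constants depend only on $c$.

The proof uses two lemmas. Let $p_e(j)=\Pr[\ell(e)<j]$ under the accepted law.

**Lemma 2.** For every edge $e$, we have $\mathbb E|T[e]|\le4rn\sum_{j=1}^Lr^{-j}p_e(j)$.

*Proof.* Condition on $h$. The symbols in position $j$ are constant on each level-$j$ cluster, and are otherwise independent and uniform. Regard $V$ as the only level-$0$ cluster. Let $g$ be the last level at which the endpoints of $e=uv$ share a cluster. By (ii), $g<L$.

Every leaf counted by $|T[e]|$ shares its first $g$ symbols with $u$. For $i\le g$, the level-$i$ cluster of $u$ has at most $nr^{-i}$ vertices. A vertex that last shares a cluster with $u$ at level $i<g$ matches the first $g$ symbols of $u$ with probability $q^{i-g}$. Hence
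$$\mathbb E\big[\,|T[e]|\ \big|\ h\big]\le\sum_{i=0}^gnr^{-i}q^{i-g}\le2nr^{-g}\le2rn\sum_{j=1}^Lr^{-j}\mathbf 1[g<j].$$
If $g<j$, the $j$-th symbols of $u$ and $v$ differ with probability at least $1/2$. So $\Pr[g<j]\le2p_e(j)$. ∎

Fix an optimal tree $T^*$ and let $D_j=\{e\in E:|T^*[e]|>nr^{-j}\}$. Summing a geometric series for each edge gives
$$\sum_{j=1}^Lnr^{-j}w(D_j)\le2\omega_G^*.\tag{4}$$
Let $b_e=\epsilon w_e/(2Kt_e)$, so that $b_e\ge z_e$, and let $A_t=\{e\in E:t_e\ge t\}$.

The next lemma is the main step. It shows that the weight separated at one level is a small fraction of the weight separated at the next, apart from a term charged to $T^*$.

**Lemma 3.** For every integer $1\le j\le L$ and every real $t\ge j$,
$$\sum_{e\in A_t}b_e\,p_e(j)\le\frac1q\sum_{e\in A_t}b_e\,p_e(j+1)+\epsilon\,w(D_j).$$

*Proof.* Write $A=A_t$ and $D=D_j$. We may assume $t\le L$, so that $A=E_{2Kt/\epsilon}$. Let $a_e=(j-\ell(e))_+$, and let $y_e$ indicate that the endpoints of $e$ differ in position $j+1$. Define
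$$H=\sum_{e\in A}b_ea_e,\qquad J=\sum_{e\in A}b_ey_e.$$
Since $a_e\ge\mathbf 1[\ell(e)<j]$ and $y_e\le\mathbf 1[\ell(e)<j+1]$, Jensen's inequality reduces the lemma to
$$\mathbb E\exp(H-J/q)\le\exp(\epsilon w(D)).\tag{5}$$

*Step 1: removing $D$.* Consider the experiment in which $h_e$ is set to $0$ for all $e\in D$ before conditioning on acceptance. Denote its expectation by $\mathbb E^\circ$.

For each $x$, this change cannot lower the probability of acceptance. It raises that probability by a factor of at most $\exp(\epsilon w(D)/2)$, because the original demands all vanish on $D$ with probability $\exp(-\epsilon w(D)/2)$. So the original law of $x$ is pointwise at most $\exp(\epsilon w(D)/2)$ times the new one. It suffices to prove
$$\mathbb E^\circ\exp(H-J/q)\le\exp(\epsilon w(D)/2).\tag{6}$$

*Step 2: conditioning.* Every non-singleton component of $E\setminus D$ lies in a subtree of $T^*$ with at most $nr^{-j}$ leaves. In the new experiment, condition (ii) therefore holds automatically at levels $1,\dots,j$.

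Reveal $h_e$ for $e\notin A\cup D$, and reveal $\max\{h_e,j\}$ for $e\in A\setminus D$. This determines all clusters at levels greater than $j$, so it determines whether (ii) holds. We prove (6) conditionally on the revealed values.

The addresses that meet all exactly known demands form a subgroup $\Gamma$ of $(\mathbb Z_q^{L+1})^V$, and $\Gamma$ is a product over positions. An edge $e\in A\setminus D$ with $h_e\le j$ has its demand met with probability
$$\Pr[h_e\le\ell(e)\mid h_e\le j]=\exp(-Kb_ea_e),$$
where we used $j\le t_e$. An edge with $h_e>j$ has $a_e=0$ on $\Gamma$. So the conditional law of $x$ is supported on $\Gamma$ and is proportional to
$$\exp(-KH+KH_D),\qquad H_D=\sum_{e\in A\cap D}b_ea_e .$$
Since $a_e\le t_e$ on $A$, we have $0\le KH_D\le\epsilon w(D)/2$.

Let $P$ be the partition into level-$(j+1)$ clusters, which are singletons if $j=L$. The density above involves only the first $j$ positions. Thus position $j+1$ carries one independent uniform symbol for each part of $P$, and $J$ is independent of $H$.

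Take the forest $F$ of Lemma 1(a). Let $F'$ be a maximal subset of $F\cap A$ that is acyclic after contracting the parts of $P$. Since $F\cap A$ and $A$ have the same components, $\rho=|F'|$ does not depend on $F$. Moreover, after this contraction $F'$ connects the endpoints of every edge of $A$. For any numbers $u_e\ge0$, Jensen's inequality and $b_e\ge z_e$ give
$$\exp\Big(-\sum_{e\in A}b_eu_e\Big)\le\mathbb E_F\prod_{e\in F'}\exp(-u_e).\tag{7}$$

*Step 3: bounding $H$.* Let $\Gamma_0=\{x\in\Gamma:H=0\}$. Each element of $\Gamma_0$ has unnormalized density one, so
$$\mathbb E^\circ\exp(H)\le\frac{\exp(\epsilon w(D)/2)}{|\Gamma_0|}\sum_{x\in\Gamma}\exp(-(K-1)H).$$
Fix $F'$. Map $x\in\Gamma$ to the first $j$ symbols of the differences $x_u-x_v$ for $uv\in F'$. This map is a homomorphism. Its kernel is $\Gamma_0$, because the first $j$ symbols are constant on parts of $P$ and $F'$ has the connectivity property above. So each fiber has at most $|\Gamma_0|$ elements.

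At most $q^a$ possible differences give $a_e=a$. Applying (7) and $q\exp(1-K)=1/(4q)$,
$$\frac1{|\Gamma_0|}\sum_{x\in\Gamma}\exp(-(K-1)H)\le\Big(\sum_{a\ge0}(4q)^{-a}\Big)^\rho\le\Big(1+\frac1{2q}\Big)^\rho.$$

*Step 4: bounding $J$.* Since $F'$ is a forest on the parts of $P$, the variables $y_e$ for $e\in F'$ are independent with mean $1-1/q$. By (7) and $q\ge4$,
$$\mathbb E^\circ\exp(-J/q)\le\Big(1-\big(1-\tfrac1q\big)\big(1-\exp(-\tfrac1q)\big)\Big)^\rho\le\Big(1-\frac1{2q}\Big)^\rho.$$
Multiplying the bounds of Steps 3 and 4 proves (6). ∎

*Proof of Theorem 5.* Let $m_e=\lfloor t_e\rfloor$ and $t_{\max}=\max_et_e$. Define
$$\bar p_e(j)=p_e(j)-q^{-(m_e+1-j)_+},\qquad d_j=\sum_{i=j}^Lq^{j-i}w(D_i).$$
Note that $\bar p_e(j)\le0$ when $t_e<j$. We claim that for all real $t\ge j$,
$$\sum_{e\in A_t}b_e\bar p_e(j)\le\epsilon d_j.\tag{8}$$

We use downward induction on $j$. For $j=L+1$ the sum is empty. For $j\le L$, Lemma 3 remains true with $\bar p$ in place of $p$, because the subtracted terms agree on the two sides. On the right side, drop the edges with $t_e<j+1$, whose terms are nonpositive. The induction hypothesis for $A_{\max\{t,j+1\}}$ then gives the bound $\epsilon d_{j+1}/q+\epsilon w(D_j)=\epsilon d_j$.

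Since $w_e=(2K/\epsilon)\,t_eb_e$, integrating (8) gives
$$\sum_{e\in E}w_e\bar p_e(j)\le\sum_{e\in A_j}w_e\bar p_e(j)=\frac{2K}\epsilon\int_0^{t_{\max}}\sum_{e\in A_{\max\{t,j\}}}b_e\bar p_e(j)\,dt\le2Kt_{\max}d_j.$$
By (4) and $q=2r$, we have $\sum_jnr^{-j}d_j\le4\omega_G^*$. Also,
$$\sum_{j\ge1}r^{-j}q^{-(m_e+1-j)_+}\le3r^{-m_e-1}\le3r^{-t_e}.$$
Lemma 2 now yields
$$\mathbb E\,\omega_G(T)\le32rKt_{\max}\,\omega^*_G+12rn\sum_ew_er^{-t_e}.$$

Edges with $t_e=L$ contribute at most $12r\,w(E)\le6r\omega_G^*$ to the last term. Every other edge has $r^{-t_e}=\exp(-c_r\epsilon\sigma_e)$, where $c_r=\ln r/(2K)$. Finally, $c_r\to1/4$ as $r\to\infty$. ∎

### 5.2 Polynomial-Time Algorithm

We do not know how to obtain the exponential decay efficiently. We can, however, efficiently remove all error due to edges of polylogarithmic strength.

**Theorem 6.** For $0<\epsilon\le1$ and $0<\delta<1/2$, there are a threshold $\tau=O(\log^{11}(n/\epsilon\delta)/\epsilon)$ and a polynomial-time $(\epsilon,\delta)$-DP algorithm such that, for every $G$, with probability at least $1-\delta$,
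$$\omega_G(T)\le O(\sqrt{\log n})\,\omega_G^*+O\big(n\tau(k_\tau-1)\big).$$

The algorithm splits recursively along balanced cuts. Independent noise at each vertex would cost about $1/\epsilon$ per vertex in each cut. We instead correlate the noise along sampled spanning forests. Its effect on a cut is then a small fraction of the cut's weight, plus a charge for each tree of the forest. Appendix B gives the algorithm and its analysis.

## 6 Private Hierarchical Clustering Beyond the Stochastic Block Model

In this section $\epsilon\le1$, and we apply Theorem 5 with $c=2/9$.

### 6.1 Well-Connected Graphs and Blocks

**Corollary 1.** On graphs whose connected components have minimum cut at least $\lambda$, the best purely multiplicative ratio of an $\epsilon$-DP algorithm lies between
$$\Omega\big(n\exp(-\epsilon\lambda)/\log n\big)\qquad\text{and}\qquad O\big(\log n+n\exp(-\epsilon\lambda/9)\big).$$

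*Proof.* For the upper bound, use $\sigma_e\ge\lambda/2$ and $w(E)\le\omega_G^*$. For the lower bound, apply Theorem 1 to the constant profile $\lambda$. The hard graph is a tree with all weights $\lambda$. ∎

Thus connectivity $9\ln n/\epsilon$ allows ratio $O(\log n)$, while connectivity $0.99\ln n/\epsilon$ forces a polynomial ratio.

If also $\lambda=\Omega(\Delta)$, as for grids, hypercubes and uniformly weighted bounded-degree trees, Theorem 2 matches the upper bound on the graph itself. Knowing such a graph up to isomorphism saves at most a logarithmic factor in cost and a constant factor in $\epsilon$.

**Corollary 2.** Suppose $V$ can be partitioned into $k$ blocks, each inducing a subgraph with minimum cut at least $9\ln n/\epsilon$. Then Algorithm 1 has expected cost $O(\log n)\,\omega_G^*+O(n(k-1)/\epsilon)$.

*Proof.* At most $k-1$ profile entries are below $4.5\ln n/\epsilon$, and each contributes $O(n/\epsilon)$ to $\Phi_{c\epsilon}$. The others contribute at most $w(E)$ in total. ∎

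With high probability, this covers stochastic block models whose expected within-block degrees exceed a large constant times $\log n/\epsilon$. It needs no separation between blocks, and an adversary may add arbitrary edges.

### 6.2 Graphs of Given Minimum Degree

Similarity graphs are often built by joining each item to its $d$ nearest neighbors. This guarantees minimum degree $d$, which is already enough to beat the quadratic bound.

**Corollary 3.** On simple unweighted graphs with minimum degree at least $d$, Algorithm 1 has additive error
$$O\Big(\frac{n^2}\epsilon\Big(\frac1d+\exp(-\epsilon d/36)\Big)\Big).$$
If $d\ge4\tau$, with $\tau$ as in Theorem 6, error $\tilde O(n^2/(\epsilon d))$ is achievable in polynomial time.

Conversely, suppose that $d\ge1/\epsilon$ and that $4(d+1)$ divides $n$. Then every $\epsilon$-DP algorithm has expected cost $\Omega\big(\frac{n^2}\epsilon(\frac1d+\exp(-4\epsilon d))\big)$ on some such graph with optimum $O(nd^2)$.

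*Proof.* Let $k=k_{d/4}$. A set of $s\le d$ vertices has at least $s(d-s+1)\ge d$ outgoing edges. By Lemma 1(b), at most $kd/4$ edges join different $(d/4)$-components. So at most $k/2$ of these components have size at most $d$, and hence $k\le2n/d$.

In the formula (3) for $\Phi_{c\epsilon}$, each of the $k-1$ entries below $d/4$ contributes $O(n/\epsilon)$. Every other entry contributes $O(n\exp(-c\epsilon d/8)/\epsilon)$. This proves the first bound. The second follows from $k_\tau\le k$.

For the exponential term of the lower bound, apply Theorem 2 to disjoint cliques of size $d+1$. For the other term, take the same cliques and assign each of the first quarter to a distinct random clique among the rest. Join $\lfloor1/\epsilon\rfloor$ of its vertices to one random vertex of its partner. Given all other choices, that vertex is uniform on at least $n/2$ vertices. By (1) and (2), each of the $\Omega(n/(\epsilon d))$ added edges has expected cost $\Omega(n)$. In both constructions the components have size $O(d)$, so the optimum is $O(nd^2)$. ∎

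By (1), these graphs have $\omega_G^*\ge nd^2/4$. For constant $\epsilon$, a polylogarithmic ratio without additive error is therefore possible exactly when $d=\tilde\Omega(n^{1/3})$, and it is then achievable in polynomial time.

## 7 Conclusion

The price of privacy in hierarchical clustering is governed by edge strength and decays exponentially in it. Three questions remain open. The best constant in the exponent lies between $1/4$ and $1$. We do not know whether the same decay is possible with a constant ratio on all graphs. Finally, we do not know whether it can be achieved in polynomial time at strengths below $\log n/\epsilon$.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

**(a) and (b).** We use induction on the number of vertices and treat connected components separately. For connected $G$, let $P$ minimize $\tau^*=w(P)/(|P|-1)$ over partitions with at least two parts. Then $V$ is $\tau^*$-strong. So is each part, since otherwise refining that part would lower the ratio.

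Any $m$ parts are joined by weight at most $\tau^*(m-1)$, since otherwise merging them would contradict the fact that $V$ is $\tau^*$-strong. This has two consequences.

- A $\tau$-strong set with $\tau>\tau^*$ lies inside one part. Hence crossing edges have strength exactly $\tau^*$, and every other edge has the same strength in $G$ as in its own part.
- On the graph obtained by contracting the parts, $w/\tau^*$ satisfies the constraints of the spanning tree polytope (Edmonds, 1971). It is therefore the vector of marginals of a random spanning tree.

Take the union of this tree with the trees given by induction inside the parts. This proves (a) and the first statement of (b): both are immediate for $\tau\le\tau^*$ and follow from induction for $\tau>\tau^*$.

For the second statement of (b), edges joining $\tau$-components have $w_e\le\tau z_e$, and $F$ contains at most $m-1$ edges joining any $m$ of these components.

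**(c).** Monotonicity follows from the definition. By (a), the forest for $w'$ contains, for every $\tau$, as many edges with $\sigma'_e\ge\tau$ as a forest can. It is thus a maximum-weight forest for the weights $\sigma'$. Comparing it with $F$ in expectation gives
$$\sum_{e\in E}w_e\,\sigma'_e/\sigma_e\le\sum_{e\in E'}z'_e\sigma'_e=w(E)+\|w'-w\|_1.$$
Now use $1-1/a\le a-1$ with $a=\sigma'_e/\sigma_e$.

**(d).** The first inequality holds because $\sigma_e\le\lambda_e$. For the second, let $W$ be the weight of the edges with $\sigma_e<\tau$. At most $W/(2\tau)$ of the $\tau$-components have outgoing weight at least $4\tau$. By (b), these components are joined to each other by weight at most $W/2$. Every other edge between $\tau$-components has $\lambda_e<4\tau$. Hence
$$w(\{e:\sigma_e<\tau\})\le2\,w(\{e:\lambda_e<4\tau\}).$$
Integrate this inequality against $\epsilon\exp(-\epsilon\tau)\,d\tau$. ∎

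## B Omitted Proofs from Section 5

This appendix proves Theorem 6. Let $\Lambda=\lceil C\ln(n/\epsilon\delta)\rceil$ for a large constant $C$, on which hidden constants do not depend. We call a probability *negligible* if it is $\exp(-\Omega(\Lambda))$. For large $C$, all negligible terms below sum to less than $\delta$. Set
$$\theta=\Lambda^4/\epsilon,\qquad p=\epsilon/\Lambda^9,\qquad\tau_0=\Lambda^2/p,\qquad\tau=2\tau_0.$$

### B.1 Tools

For a matrix $X$, let $d_X(uv)=X_{uu}+X_{vv}-2X_{uv}$ and $w(X)=\sum_ew_ed_X(e)$. For a set $S$ of $m\ge2$ vertices, let $\mathcal K$ consist of the positive semidefinite matrices with unit diagonal such that $d_X$ satisfies the triangle inequality and $\sum_{u<v}d_X(uv)\ge8m^2/9$.

Let $\mathrm{bal}(S)$ be the least weight of a cut of $G[S]$ with both sides of size at least $m/3$. The sign vector of that cut gives $X^*\in\mathcal K$ with $w(X^*)=4\,\mathrm{bal}(S)$.

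We use three known results.

- **Arora, Rao and Vazirani (2009).** Given $X\in\mathcal K$, one can find in randomized polynomial time two nonempty sets of size $\Omega(m)$ at $d_X$-distance $\Omega(1/\sqrt{\log n})$ from each other.
- **Bourgain (1985).** For every semimetric $d$ on at most $n$ points, some nonnegative combination $d'$ of cut metrics satisfies $d\le d'\le O(\log n)\,d$.
- **Karger (1999).** Suppose edges are sampled independently and every cut has expected sample size at least $\Lambda^2$. Except with negligible probability, every cut has between half and twice its expected sample size. Splitting edges into parallel copies extends this to Poisson sampling.

For positive definite $Y$ and $Y'$, define
$$\zeta(Y,Y')=\|Y^{-1/2}(Y'-Y)Y'^{-1/2}\|_F.$$
If $\nu_i$ are the eigenvalues of $Y^{-1}Y'$, then
$$\zeta(Y,Y')^2=\langle Y^{-1}-Y'^{-1},\,Y'-Y\rangle=\sum_i(\nu_i-1)^2/\nu_i.$$
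In particular, inverting both matrices does not change $\zeta$.

**Fact 1.** If $\sqrt s\,\zeta(Y,Y')\le1$, then $s$ independent samples from $\mathcal N(0,Y)$ and from $\mathcal N(0,Y')$ are $(O(\Lambda\sqrt s\,\zeta(Y,Y')),\exp(-\Lambda))$-close.

*Proof.* For $s=1$, the log-likelihood ratio is $\frac12\sum_i(1/\nu_i-1)(\xi_i^2-1)+O(\zeta^2)$, with independent standard Gaussians $\xi_i$. The coefficient vector has Euclidean norm $O(\zeta)$, so Bernstein's inequality gives the claim. For general $s$, use block-diagonal covariances. ∎

### B.2 The Algorithm

Given a forest $F$, replace each edge by two arcs. Let $\pi$ send the arc $(u,v)$ to $(v,u')$, where $u'$ follows $u$ cyclically among the neighbors of $v$ in a fixed order of $V$. The cycles of $\pi$ are Euler tours of the trees. For a real vector $x$ on the vertices, let $x_a$ be its value at the tail of arc $a$. Define a matrix $Q_F$ by
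$$x^\top Q_Fx=\sum_{\text{trees}}\ \operatorname*{avg}_{a\text{ in the tree}}x_a^2\;+\sum_{i=0}^{\lceil\log_22n\rceil}2^{-i}\sum_a\big(x_a-x_{\pi^{2^i}(a)}\big)^2,$$
where an isolated vertex $v$ contributes $x_v^2$.

**Lemma 4.**

(a) $x_v^2\le\Lambda\,x^\top Q_Fx$ for all $x$ and $v$.

(b) If $X$ has diagonal at most one and $d_X$ is a semimetric, then $\langle Q_F,X\rangle\le\#\text{trees}+O(\Lambda)\sum_{e\in F}d_X(e)$.

(c) Inserting or deleting one forest edge changes $x^\top Q_Fx$ by a combination of terms $x_u^2$ and $(x_u-x_v)^2$ whose coefficients have total absolute value $O(\Lambda)$.

*Proof.* (a) The claim is clear for isolated $v$. Otherwise start at an arc with tail $v$ on a tour of length $M$. Let $\bar x_i$ be the average over the first $2^i$ arcs, for $i\le i_0=\lfloor\log_2M\rfloor$. Then $\bar x_0=x_v$. By convexity, $(\bar x_{i+1}-\bar x_i)^2$ is at most the $i$-th term of the second sum, and $\bar x_{i_0}^2$ is at most twice the first sum. Telescope and apply Cauchy–Schwarz.

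(b) By the triangle inequality along the tours, each $i$ contributes at most $2\sum_{e\in F}d_X(e)$.

(c) An insertion adds two arcs and changes $\pi$ on at most two old arcs. It therefore changes $\pi^{2^i}$ on $O(2^i)$ arcs, each with coefficient $2^{-i}$. In the first sum, one average replaces two. A deletion reverses an insertion. ∎

> **Algorithm 2: DPBalancedCut**
>
> **Input:** induced graph $G[S]$. **Output:** a cut $(U,S\setminus U)$.
>
> 1. For $i=1,\dots,\Lambda^5$ independently, sample $\mathrm{Poisson}(pw_e)$ copies of each edge. Let $F_i$ be the greedy spanning forest of the sample under a fixed order of pairs. Set $Q=\Lambda^{-3}\sum_iQ_{F_i}$.
> 2. Let $X$ minimize $w(X)-\theta\ln\det(X+Q^{-1})$ over $\mathcal K$. Set $Y=X+Q^{-1}$.
> 3. Draw $\Lambda^3$ samples from $\mathcal N(0,Y)$. Let $\hat X\in\mathcal K$ be closest, in the maximum entry norm, to their empirical second-moment matrix. Find separated sets $S_0,S_1$ for $\hat X$ by the Arora–Rao–Vazirani algorithm.
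> 4. Draw $g\sim\mathcal N(0,\theta^2Q)$. Return the set $U$ with $S_0\subseteq U\subseteq S\setminus S_1$ that minimizes $w(U,S\setminus U)+\sum_{v\in U}g_v$.

The tree $T$ is obtained by applying Algorithm 2 recursively. Both sides of every split have size $\Omega(|S|)$, so cluster sizes decay geometrically and the depth is $O(\log n)$. By Lemma 4(a), we always have
$$(Q^{-1})_{vv}\le1/\Lambda.\tag{9}$$

We measure time in real arithmetic. Step 4 is a minimum cut computation, and Steps 2 and 3 solve convex programs. The objective in Step 2 is strongly convex, so the ellipsoid method finds $Y$ accurately enough to change the law of the samples by a negligible total variation distance. The rest of Step 3 is post-processing and needs only accuracy $1/\Lambda$. We may therefore analyze exact minimizers.

### B.3 Privacy

Consider Step 2 for $(w,Q)$ and for $(w',Q')$. Adding the two first-order optimality conditions gives
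$$\theta\,\langle Y^{-1}-Y'^{-1},\,X'-X\rangle\le\sum_e(w_e-w'_e)\,d_{X'-X}(e).\tag{10}$$
Write $\zeta=\zeta(Y,Y')$ and $\eta=\|w-w'\|_1\le1$.

**Changing the weights with the forests fixed.** Here $X'-X=Y'-Y$. By Cauchy–Schwarz,
$$|d_{Y'-Y}(e)|\le\zeta\sqrt{d_Y(e)\,d_{Y'}(e)}\le8\zeta.$$
So (10) gives $\zeta\le8\eta/\theta$. By Fact 1, Step 3 has privacy loss $O(\eta\Lambda^{2.5}/\theta)$.

For Step 4, fix $S_0$ and $S_1$. Define $\phi_U(v)=\mp\sum_{e\ni v}|w_e-w'_e|$, with the minus sign when $v\in U$. Suppose $U$ is the unique minimizer for $(w,g)$. Then it is also the unique minimizer for $(w',g+\phi_U)$, because any edge whose status differs between $U$ and a competing set has an endpoint in their symmetric difference. Minimizers are unique almost surely.

By (9), $\|(\theta^2Q)^{-1}g\|_\infty\le2/\theta$ except with negligible probability. On that event, since $\|\phi_U\|_1\le2\eta$, shifting $g$ by $\phi_U$ lowers its density by a factor of at most $\exp(O(\eta/\theta))$. Summing over outputs $U$ bounds the loss of Step 4 by $O(\eta/\theta)$.

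**Adding one edge to one sample with the weights fixed.** The greedy forest changes by at most one deletion and one insertion. Lemma 4(c) and (9) give $\zeta(Q,Q')=O(\Lambda^{-3})$. With $N=Q^{-1}$ and $N'=Q'^{-1}$, inequality (10) becomes
$$\zeta^2\le\langle Y^{-1}-Y'^{-1},\,N'-N\rangle\le\zeta\,\|Y^{-1/2}(N'-N)Y'^{-1/2}\|_F\le\zeta\cdot\zeta(N,N').$$
The last step uses $Y\succeq N$ and $Y'\succeq N'$. So $\zeta=O(\Lambda^{-3})$. Applying Fact 1 to the samples of Step 3 and to $g$, the outputs are $(1,\delta_1)$-close for a negligible $\delta_1$.

**Changing the sampling rates.** Let $w\le w'$. The samples for $w'$ are those for $w$ together with $Z\sim\mathrm{Poisson}(\Lambda^5p\eta)$ independent extra edges. If an output event has probability $a$ under the old rates, its probability under the new rates lies between
$$\Pr[Z=0]\cdot a\qquad\text{and}\qquad\mathbb E[\exp(Z)]\,(a+\delta_1).$$
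The loss is therefore $O(\Lambda^5p\eta)$. For general $w$ and $w'$, pass through their minimum.

Combining these changes, one call has loss $O(\epsilon\eta/\Lambda^{1.5})$ with a negligible additive term. Calls at the same depth use disjoint pairs, so their values of $\eta$ sum to at most one. Composition over $O(\log n)$ depths proves $(\epsilon,\delta)$-DP.

### B.4 Utility

**One call.** Let $\kappa=\kappa(S)$ be the number of $\tau_0$-components of $G[S]$, and write $w(\partial U)=w(U,S\setminus U)$. All statements below hold except with negligible probability.

Each $\tau_0$-component has minimum cut at least $\tau_0$. By Karger's theorem, every sample connects each of these components, and has at most $2p\,w(\partial U)$ edges inside them that cross any given cut $U$. By Lemma 1(b) and a Poisson tail bound, each sample has at most $2\Lambda^2\kappa$ other edges. In particular, each $F_i$ has at most $\kappa$ trees.

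Bourgain's theorem transfers the bound on cuts to semimetrics. With Lemma 4(b), this gives
$$\langle Q,X'\rangle\le O(\Lambda^4p)\,w(X')+O(\Lambda^5\kappa)\tag{11}$$
simultaneously for all $X'\in\mathcal K$ and all $X'=\mathbf 1_U\mathbf 1_U^\top$.

Next,
$$\ln\det(X+Q^{-1})-\ln\det(X^*+Q^{-1})\le\ln\det(I+QX)\le\langle Q,X\rangle.$$
So optimality gives $w(X)\le4\,\mathrm{bal}(S)+\theta\langle Q,X\rangle$. Since $\theta\Lambda^4p=1/\Lambda$, inequality (11) implies
$$w(X)\le8\,\mathrm{bal}(S)+O(\Lambda^9\kappa/\epsilon).$$

By Bernstein's inequality and (9), $\hat X$ is entrywise within $O(1/\Lambda)$ of $X$. Thus $S_0$ and $S_1$ are also $\Omega(1/\sqrt{\log n})$ apart under $d_X$. Cutting at a uniformly random distance from $S_0$ shows that some feasible $U^*$ has $w(\partial U^*)\le O(\sqrt{\log n})\,w(X)$.

It remains to bound the noise. Let $M(U)=p\,w(\partial U)+\Lambda^2\kappa$. By (11), the Gaussian $\sum_{v\in U}g_v$ has variance $O(\theta^2\Lambda^4M(U))$. At most $2^\kappa n^f$ sets cut exactly $f$ edges of $F_1$, and each such set $U$ has $f+\kappa=O(M(U))$. Taking a union bound at $O(\sqrt{(f+\kappa)\Lambda})$ standard deviations, every $U$ satisfies
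$$\Big|\sum_{v\in U}g_v\Big|\le O(\theta\Lambda^{2.5})\,M(U)\le\tfrac12w(\partial U)+O(\Lambda^9\kappa/\epsilon).$$
Comparing the returned set with $U^*$ now gives
$$w(\partial U)\le O(\sqrt{\log n})\,\mathrm{bal}(S)+O(\Lambda^{10}\kappa(S)/\epsilon).\tag{12}$$

**Summing over the recursion.** The cost $\omega_G(T)$ is the sum of $|S|\,w(\partial U)$ over all calls.

Deleting the edges of $G[S]$ with $|T^*[e]|>|S|/3$ leaves components that can be grouped into a balanced cut. For a fixed edge $e$, the clusters that contain it and have $|S|<3|T^*[e]|$ have total size $O(|T^*[e]|)$. Hence
$$\sum_S|S|\,\mathrm{bal}(S)=O(\omega_G^*).$$

Suppose a $\tau$-component $R$ of $G$ meets $m\ge1$ of the $\tau_0$-components of $G[S]$. Partition $R$ into these $m$ pieces and, if it is nonempty, $R\setminus S$. Lemma 1(b) gives
$$\tau(m-1)\le\tau_0(m-1)+w(R\cap S,\,R\setminus S).$$
Summing over $R$ gives $\kappa(S)\le k_\tau+w(S,V\setminus S)/\tau_0$. The clusters that contain exactly one endpoint of an edge $e$ have total size $O(|T[e]|)$. Therefore
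$$\sum_S|S|\,\kappa(S)\le O(nk_\tau\log n)+O(\omega_G(T)/\tau_0).$$

Substituting both sums into (12), and recalling that $\tau_0=\Lambda^{11}/\epsilon$,
$$\omega_G(T)\le O(\sqrt{\log n})\,\omega^*_G+O(n\tau k_\tau)+O(1/\Lambda)\,\omega_G(T).$$
The last term is absorbed on the left. If $k_\tau\ge2$, then $k_\tau\le2(k_\tau-1)$. If $k_\tau=1$, then $\omega_G^*\ge w(E)\ge\tau(n-1)$, so the additive term is absorbed in the multiplicative one. This proves Theorem 6. ∎
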